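\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\bj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On Real Sparse Controllability/Stabilizability/Stability Radii:\\ A Complexity Dichotomy for Hereditary Classes of Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

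\begin{document}
\maketitle

\begin{abstract}
We study the controllability, stabilizability, and stability radii of linear systems with rational data under perturbations $E\Delta H$, where the zero pattern of $\Delta$ is prescribed by a $0/1$ matrix. We prove a dichotomy for every class of patterns that is closed under permuting and deleting rows and columns. If the patterns have bounded rank, the three real radii can be computed exactly in polynomial time, in both the $2$-norm and the Frobenius norm. Otherwise all six problems are NP-hard (with numbers written in binary), even when $\Delta$ is added directly to a block of the state matrix. In particular, the Frobenius-norm real structured stability radius is NP-hard, which answers a question of Zhang, Xia, and Zhan. We also classify the same classes for complex perturbations. The boundary is unchanged in the Frobenius norm. In the $2$-norm, the rank is replaced by the order of the largest permuted triangular submatrix with unit diagonal. Thus, for zero-diagonal perturbations in the $2$-norm, the complex radii are computable in polynomial time while the real radii are NP-hard.
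\end{abstract}

\section{Introduction}

A controllable or stable model is useful only if the property survives errors in its parameters. The controllability and stability radii measure the smallest error that destroys the property \cite{paige,hp}. In a network, usually only some of the parameters are uncertain, and the positions of these parameters form a sparsity pattern. This paper asks for which patterns the radii can be computed efficiently.

Consider the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m},
\end{equation}
and let $[A,B]$ be perturbed to $[A,B]+E\Delta H$. The matrices $E,H$ are known, and $\Delta$ may be nonzero only where a given $0/1$ matrix $P$ has a one. The real structured controllability, stabilizability, and stability radii (RSCR, RSSZR, and RSSR) are the smallest norms of a real such $\Delta$ that makes the system uncontrollable, unstabilizable, and unstable, respectively. The norm is the $2$-norm or the Frobenius norm (F-norm).

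Two extreme patterns have been studied in depth. For a full block $\Delta$, the complex radii have classical formulas \cite{eising,hp}. The real radii in the $2$-norm are given by the formulas of Qiu et al.\ \cite{qiu} and Hu and Davison \cite{hu}. For the real stability radius in the F-norm, the method of \cite{ggmo} guarantees an upper bound. At the other extreme, for a diagonal $\Delta$ in the $2$-norm, robust nonsingularity, robust stability, and the structured singular value are NP-hard \cite{pr,nem,braatz,toker}. Fu and Dasgupta \cite{fd} extended the hardness of the real structured singular value to $\ell_p$ bounds when parameters are repeated. For the patterns between these extremes, local optimization methods have been developed \cite{johnson,kp}. A recent survey of such nearness problems is \cite{np}.

Zhang, Xia, and Zhan \cite{zxz} treated the three radii and the two norms in one framework. They proved that the RSCR and RSSZR are NP-hard for general affine perturbations, whatever the norm, and they left the F-norm RSSR open. Their reduction lets each parameter act through a matrix of rank greater than one, so it does not apply to sparsity patterns. Their work suggests two questions. Where is the boundary between easy and hard structures? Is it the same for the three radii and the two norms?

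We answer both questions for hereditary classes of patterns, that is, classes closed under permuting and deleting rows and columns. For real perturbations there is a single boundary. If the ranks of the $0/1$ matrices in the class are bounded, all six problems can be solved exactly in polynomial time. If not, all six are NP-hard (Theorem~\ref{main}). The number of uncertain parameters may be arbitrarily large on the tractable side. For complex perturbations the two norms have different boundaries: the $2$-norm problems remain tractable as long as the triangular submatrices with unit diagonal have bounded order (Theorem~\ref{maincomplex}). To our knowledge, no such classification was available for any of these radii.

The hardness proof starts from a known Ramsey-type theorem \cite{bb,doov}, which reduces the question to diagonal, triangular, and zero-diagonal patterns. The main difficulty is the zero-diagonal pattern in the real $2$-norm. Its complex counterpart is tractable, so a reduction has to use the fact that a real $\Delta$ acts on both the real and the imaginary part of an eigenvector. We show that these two vectors can make a long chain of zero constraints active at once, and that the chain forces one binary choice per link (Lemma~\ref{rigid}). The algorithms adapt the methods of Barvinok \cite{barv} and Grigoriev and Pasechnik \cite{gp} for few quadratic forms. In the complex $2$-norm they also use an interpolation theorem of Hopenwasser \cite{hop}.

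Section~\ref{form} fixes the problems. Section~\ref{hard} states the two theorems and proves their hardness parts, and Section~\ref{alg} proves their algorithmic parts. Section~\ref{ex} applies them to several classes of patterns, and Section~\ref{concl} lists some remaining questions.

\section{Problem formulations}\label{form}

\subsection{Notations}

The field $\F$ is $\R$ or $\C$, and $\bj$ is the imaginary unit. We write $M^\T$, $M^*$, $\overline M$, and $\adj M$ for the transpose, conjugate transpose, conjugate, and adjugate of $M$. The Euclidean norm of a vector is $|x|$, and $x_J$ is the subvector indexed by $J$. The standard basis vectors are $e_i$, and $\one$ is the all-ones vector. The symbol $\preceq$ is the semidefinite order.

\subsection{Problem formulations}

A \emph{pattern} is a matrix $P\in\{0,1\}^{k\times l}$. It defines the space
$$\mathcal S_\F(P)=\{\Delta\in\F^{k\times l}:\ \Delta_{ij}=0\text{ whenever }P_{ij}=0\}.$$
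An instance consists of $P$ and real rational matrices $A$, $B$, $E\in\Q^{n\times k}$, and $H=[H_A,H_B]\in\Q^{l\times(n+m)}$, written in binary. Put $A(\Delta)=A+E\Delta H_A$ and $B(\Delta)=B+E\Delta H_B$. With $\|\cdot\|$ the $2$-norm or the F-norm, define
\begin{align*}
r_{con}&=\min\{\|\Delta\|:\ \Delta\in\mathcal S_\F(P),\ (A(\Delta),B(\Delta))\text{ is uncontrollable}\},\\
r_{stz}&=\min\{\|\Delta\|:\ \Delta\in\mathcal S_\F(P),\ (A(\Delta),B(\Delta))\text{ is unstabilizable}\},\\
r_{stb}&=\min\{\|\Delta\|:\ \Delta\in\mathcal S_\F(P),\ A(\Delta)\text{ is unstable}\}.
\end{align*}
Stable means that all eigenvalues have negative real parts. Each of the three sets of matrices $\Delta$ is closed, so the minimum is attained unless the set is empty. In that case the radius is $+\infty$. For $\F=\R$ these are the radii of \cite{zxz}, with the free entries of $\Delta$ as parameters.

To compute a radius \emph{exactly} means to decide whether it is finite and, if so, to return it as an algebraic number (an integer polynomial and an isolating interval).

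A class $\mathcal P$ of patterns is \emph{hereditary} if it is closed under permuting and deleting rows and columns. This is a natural requirement, because the same effect is obtained by permuting, or setting to zero, columns of $E$ and rows of $H$.

We use two parameters of a pattern. The first is $\rank P$, the ordinary rank of the $0/1$ matrix $P$ over $\R$. It is not the generic rank of $\mathcal S_\F(P)$: a full block has $\rank P=1$. The second is the \emph{triangle number} $\tri P$, the largest order of a square submatrix that is triangular with unit diagonal after row and column permutations. Clearly $\tri P\le\rank P$.

\begin{example}[Three basic patterns]
Let $I_N$ be the identity, $T_N$ the lower triangular matrix of ones, and $I_N^c=\one\one^\T-I_N$. For $N=3$,
$$I_3=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad
T_3=\begin{bmatrix}1&0&0\\1&1&0\\1&1&1\end{bmatrix},\qquad
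I_3^c=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}.$$
For $N\ge2$ all three have rank $N$. Their triangle numbers are $N$, $N$, and $2$.
\end{example}

\section{Complexity analysis}\label{hard}

\begin{theorem}[Real perturbations]\label{main}
Let $\mathcal P$ be a hereditary class of patterns, let $\F=\R$ and $\star\in\{con,stz,stb\}$, and let the norm be the $2$-norm or the F-norm. Consider the instances with $P\in\mathcal P$.
\begin{itemize}
\item[(i)] If $\rank P$ is bounded on $\mathcal P$, then $r_\star$ can be computed exactly in polynomial time.
\item[(ii)] Otherwise, it is NP-hard to decide whether $r_\star^2\le R$ for a given rational $R$. This remains true if the nominal system has the property in question, $H_B=0$, and $A(\Delta)$ is obtained by adding $\Delta$ to an off-diagonal block of $A$.
\end{itemize}
\end{theorem}

\begin{theorem}[Complex perturbations]\label{maincomplex}
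Let $\F=\C$. In the F-norm, statements (i) and (ii) of Theorem~\ref{main} hold unchanged. In the $2$-norm, they hold with $\tri P$ in place of $\rank P$.
\end{theorem}

The rest of this section proves the hardness statements.

\subsection{Reduction to a spectral problem}

The following result explains the role of the three basic patterns.

\begin{lemma}[\cite{bb}; see also \cite{doov}]\label{ramsey}
For every $N$ there is a number $f(N)$ such that every $0/1$ matrix with at least $f(N)$ distinct columns has a submatrix equal to $I_N$, $T_N$, or $I_N^c$, up to row and column permutations.
\end{lemma}

All our reductions start from one NP-complete problem.

\begin{definition}[Partition problem \cite{gj}]
Given a vector $c=(c_1,\dots,c_d)^\T$ of positive integers, $d\ge2$, decide whether $c^\T\sigma=0$ for some $\sigma\in\{\pm1\}^d$. If so, we call $c$ \emph{solvable}.
\end{definition}

\noindent\textbf{Convention.} Each reduction chooses a bounded number of small positive parameters, one after another. The symbol $O(a)$ stands for a scalar, vector, or matrix of norm at most $2^{q}a$, where $q$ is a fixed polynomial in the binary length of $c$. This polynomial may depend on the earlier choices, but not on the parameter being chosen or on $\Delta$. A ``sufficiently small'' parameter can therefore be taken to be a rational number that is written down in polynomial time.

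\begin{definition}\label{spec}
Fix the field and the norm. A family of patterns is \emph{spectrally hard} if one can construct from $c$, in polynomial time, a $k\times l$ pattern $P$ in the family, a matrix $M\in(\Q+\bj\Q)^{l\times k}$, and rationals $R,\eta>0$ with the following properties. Here $\mathcal B=\{\Delta\in\mathcal S_\F(P):\|\Delta\|^2\le R\}$.
\begin{itemize}
\item[(Y)] If $c$ is solvable, then $\Delta M$ has a real eigenvalue $\lambda\ge1$ for some $\Delta\in\mathcal B$.
\item[(N)] If $c$ is not solvable, then $\re\lambda\le1-\eta$ for every $\Delta\in\mathcal B$ and every eigenvalue $\lambda$ of $\Delta M$.
\end{itemize}
\end{definition}

By scaling $\Delta$ we may take $\lambda=1$ in (Y). Note that $M$ may be complex even when $\F=\R$. The next lemma realizes it by a real system at the frequency $1$.

\begin{lemma}\label{realize}
If a family of patterns is spectrally hard, then the hardness assertion of Theorem~\ref{main}(ii), including its restrictions, holds for that family, field, and norm, and for all three radii.
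\end{lemma}

\begin{proof}
\emph{Controllability and stabilizability.} Take states $\xi_1,\xi_2,\xi_4$ of dimension $l$ and $\xi_3$ of dimension $k$, with
\begin{align*}
\dot\xi_1&=-\xi_2+(I-(\re M)\Delta)\xi_4,&\dot\xi_3&=\Delta\xi_4+u_1,\\
\dot\xi_2&=\xi_1-(\im M)\Delta\xi_4,&\dot\xi_4&=u_2.
\end{align*}
A left eigenvector that annihilates the input matrix has zero third and fourth blocks. Its first two blocks then have the form $[a^\T,\pm\bj a^\T]$, with eigenvalue $\pm\bj$. The remaining condition is $a^\T(I-(\re M\pm\bj\im M)\Delta)=0$. By the PBH test, uncontrollability and unstabilizability are both equivalent to the singularity of $I-M\Delta$ or of $I-M\overline\Delta$. So the nominal system is controllable. Since $\mathcal B$ is closed under conjugation, $r_{con}^2=r_{stz}^2\le R$ holds exactly when $c$ is solvable.

\emph{Stability.} Define real matrices $M_0,M_1$ by $M_0+\bj M_1=\bj(1+\bj)M$, and for small $\zeta>0$ put
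$$G(s)=\frac{2\zeta(M_0+sM_1)}{(s^2+2\zeta s+1)(s+1)}.$$
Realize $G(s)=H_A(sI-A)^{-1}E$ in controllable block companion form with $3k$ states. Append $l$ undriven states $\dot\xi_0=-\xi_0$ and add $\xi_0$ to the output, which does not change $G$. The matrix $A$ is stable, and
$$\det(sI-A(\Delta))=\det(sI-A)\det(I-\Delta G(s)).$$
Since $G(\bj)=M$, property (Y) gives $r_{stb}^2\le R$ when $c$ is solvable.

Suppose $c$ is not solvable. For $\omega\ge0$ let $g=2\bj\zeta\omega/(1-\omega^2+2\bj\zeta\omega)$. Then
$$G(\bj\omega)-gM=2\zeta\,\frac{M_0+\bj\omega M_1-\bj\omega(1+\bj\omega)M}{(1-\omega^2+2\bj\zeta\omega)(1+\bj\omega)}=O(\zeta)$$
uniformly in $\omega$. Indeed, the numerator is a quadratic polynomial vanishing at $\omega=1$, and so it is $O(|1-\omega^2|)$. Next, $|g|\le1$, and either $g=0$ or $\re(1/g)=1$. For $\Delta\in\mathcal B$ and an eigenvalue $\lambda$ of $\Delta M$, property (N) therefore gives
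$$|1-g\lambda|\ge\max\{\eta|g|,\ 1-|g||\lambda|\}\ge\frac{\eta}{\eta+|\lambda|}.$$
Hence $1/\det(I-g\Delta M)=O(1)$. For sufficiently small $\zeta$ we get $\det(I-\Delta G(\bj\omega))\ne0$ for all $\omega\ge0$ and $\Delta\in\mathcal B$. Negative $\omega$ follow by conjugation. As $\mathcal B$ is connected and contains $0$, every $A(\Delta)$ with $\Delta\in\mathcal B$ is stable. Thus $r_{stb}^2>R$.

\emph{Form of the perturbation.} In both constructions $E$ has full column rank, $H_A$ has full row rank, and $H_AE=0$. Take as a new rational basis the columns of $E$, the columns of a right inverse of $H_A$, and vectors completing the columns of $E$ to a basis of $\ker H_A$. In this basis $E=[I,0,0]^\T$ and $H_A=[0,I,0]$. So $\Delta$ is added to the $(1,2)$ block of $A$.
\end{proof}

\subsection{Diagonal and triangular patterns, and zero-diagonal patterns in the F-norm}

For diagonal patterns we place the parameters on one long cycle. The gain of the cycle is largest when they all have the same modulus, and a weak penalty then tests their signs. The diagonal case in the $2$-norm is classical \cite{pr,nem,toker}. We need a version with a gap that also covers the F-norm.

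\begin{proposition}\label{diag}
The families $\{I_N\}$ and $\{T_N\}$ are spectrally hard for both fields and both norms.
\end{proposition}

\begin{proof}
Call $x\in\F^N$ \emph{unimodular} if all $|x_i|=1$. We first find a matrix $C$ with $N$ columns and a number $\kappa>0$ with two properties. If $c$ is solvable, then $Cx=0$ for some unimodular $x$. If not, then $|Cx|^2\ge\kappa$ for every unimodular $x$.

For $\F=\R$ take $C=c^\T$ and $\kappa=1$. For $\F=\C$ use the coordinates $x_0,x_1,\dots,x_d,x_1',\dots,x_d'$, and let the entries of $Cx$ be
$$\sum_{i=1}^dc_ix_i\qquad\text{and}\qquad5x_i'-3x_0-4\bj x_i\quad(1\le i\le d).$$
A solution $\sigma$ gives the unimodular null vector $x_0=1$, $x_i=\sigma_i$, $x_i'=(3+4\bj\sigma_i)/5$. Conversely, let $x$ be unimodular with $a=|Cx|\le1$, and normalize $x_0=1$. Since $|3+4\bj x_i|^2=25-24\im x_i$, we have $24|\im x_i|\le11a$. So $|x_i-\sigma_i|\le\sqrt2\,|\im x_i|\le a$ for suitable signs $\sigma_i$, and $|c^\T\sigma|\le a(1+\sum c_i)$. Thus $\kappa=(1+\sum c_i)^{-2}$ works.

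\emph{Diagonal patterns.} Let $S$ be the cyclic shift, $(Sx)_i=x_{i+1}$, with the coordinates numbered modulo $N$. Put
$$M=S(I-\tau C^*C),\qquad\eta=\tau^2,$$
with $R=N$ for the F-norm and $R=1$ for the $2$-norm. If $x$ is a unimodular null vector of $C$, then $\Delta=\diag(x_i/x_{i+1})$ lies in $\mathcal B$ and $\Delta Mx=x$. This proves (Y).

For (N), let $\Delta=\diag(\delta_i)\in\mathcal B$. In either norm $\sum|\delta_i|^2\le N$, so $\pi=\prod\delta_i$ satisfies $|\pi|\le1$. Put $V=\Delta S$. Then $\det(\lambda I-V)=\lambda^N-\pi$ and $\adj(\lambda I-V)=\sum_{i=0}^{N-1}\lambda^{N-1-i}V^i$. Every eigenvalue $\lambda$ of $\Delta M$ therefore satisfies
\begin{equation}\label{cycle}
0=\lambda^N-\pi+\tau\sum_{i=1}^N\lambda^{N-i}\tr(V^iC^*C)+O(\tau^2).
\end{equation}
Suppose $\re\lambda>1-\tau^2$. From $\lambda^N=\pi+O(\tau)$ we obtain $|\lambda|\le1+O(\tau)$ and $|\pi|\ge1-O(\tau)$. It follows that $\lambda=1+O(\sqrt\tau)$ and $\pi=1+O(\sqrt\tau)$. The inequality $2\ln a\le a^2-1-(a-1)^2$ gives
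$$\sum_i(|\delta_i|-1)^2\le-2\ln|\pi|=O(\tau).$$
So $(\delta_i)$ is within $O(\sqrt\tau)$ of a unimodular vector in $\F^N$ with product $1$. Write that vector as $(x_i/x_{i+1})$ with $x\in\F^N$ unimodular. Then $V=\diag(x)S\diag(x)^{-1}+O(\sqrt\tau)$, and hence $\sum_{i=1}^NV^i=xx^*+O(\sqrt\tau)$. Equation \eqref{cycle} becomes
$$\lambda^N=\pi(1-\tau|Cx|^2)+O(\tau^{3/2}).$$
Thus $1-N\tau^2\le|\lambda|^N\le1-\kappa\tau+O(\tau^{3/2})$, which is false for sufficiently small $\tau$.

\emph{Triangular patterns.} Keep $M,R,\eta$, and put $M'=D^{-1}MD$ with $D=\diag(1,t,\dots,t^{N-1})$ and $t>0$ small. The matrix $\Delta M'$ is similar to $D\Delta D^{-1}M$, so (Y) is preserved. For a lower triangular $\Delta\in\mathcal B$ we have $D\Delta D^{-1}=\Delta_0+O(t)$, where the diagonal part $\Delta_0$ satisfies $\|\Delta_0\|\le\|\Delta\|$. Every eigenvalue $\lambda$ of $\Delta M'$ thus has $\det(\lambda I-\Delta_0M)=O(t)$. If $c$ is not solvable and $\re\lambda\ge1-\eta/2$, this determinant has modulus at least $(\eta/2)^N$. Hence (N) holds with $\eta/2$ for sufficiently small $t$.
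\end{proof}

For zero-diagonal patterns in the F-norm we force $\Delta$ to be nearly of rank one. A matrix $xy^*$ has zero diagonal only if $x$ and $y$ have disjoint supports, and this supplies the binary choices.

\begin{proposition}\label{codiagF}
The family $\{I_N^c\}$ is spectrally hard in the F-norm, for both fields.
\end{proposition}

\begin{proof}
Let $N=2d$. For $\xi=(\xi_0,\dots,\xi_d)$, let $x(\xi)$ consist of the $d$ pairs $(\xi_i+\xi_0,\ \xi_i-\xi_0)$. Let $\Pi$ be the orthogonal projector onto $\{x(\xi):\sum_{i\ge1}c_i\xi_i=0\}$, which is a real rational matrix. Let $S$ exchange the two entries of every pair. Put $M=S\Pi$ and $R=1$.

If $c^\T\sigma=0$, then $x=x(1,\sigma)$ and $Sx$ have disjoint supports. The matrix $\Delta=x(Sx)^\T/|x|^2$ lies in $\mathcal B$ and satisfies $\Delta Mx=x$. This proves (Y).

For (N), suppose $\Delta\in\mathcal B$ and $\Delta Mx=\lambda x$ with $|x|=1$ and $|\lambda|\ge1-\eta$. Put $y=Mx$. Then $1-\eta\le|y|=|\Pi x|\le1$, so $x=\Pi x+O(\sqrt\eta)$. Moreover,
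$$\|\Delta-\lambda xy^*\|_F^2=\|\Delta\|_F^2-2|\lambda|^2+|\lambda|^2|y|^2\le1-|\lambda|^2\le2\eta.$$
Since $\Delta$ has zero diagonal, $x_iy_i=O(\sqrt\eta)$ for all $i$. Writing $\Pi x=x(\xi)$, we obtain $\xi_i^2-\xi_0^2=O(\sqrt\eta)$. Also $2\sum_{i\ge1}(|\xi_i|^2+|\xi_0|^2)=1+O(\eta)$, so $4d|\xi_0|^2=1+O(\sqrt\eta)$. Hence $\xi_i/\xi_0=\sigma_i+O(\sqrt\eta)$ for some signs $\sigma_i$, and $c^\T\sigma=O(\sqrt\eta)$. For sufficiently small $\eta$ this integer is zero, so $c$ is solvable.
\end{proof}

\subsection{Zero-diagonal patterns in the real 2-norm}

We first study real contractions that annihilate a fixed vector and have one prescribed zero in each row but the last. Their relevant part is described by the set
$$\mathcal K=\{K\in\R^{d\times d}:\ K^\T K\preceq\Gamma,\ \ K_{i,i+1}=0\ \ (1\le i<d)\},\qquad\Gamma=I-\varepsilon\one\one^\T.$$
This set is invariant under changing the signs of rows. Let $g_i=d+1-i$, and consider maximizing $\sum g_iK_{i1}^2$ over $\mathcal K$. The weights favor the top rows, but the zero in each row pushes a small part of the first column into the next row. The following lemma shows that this effect reaches the last row, and that it determines the first column up to $d$ independent signs.

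\begin{lemma}\label{rigid}
For sufficiently small $\varepsilon>0$ there is $K\in\mathcal K$ whose first column $z$ satisfies $|z_i|\ge(\varepsilon/4)^d$ for all $i$ and has the following property. For every $K'\in\mathcal K$ with first column $z'$,
\begin{equation}\label{growth}
\sum_{i=1}^dg_i\bigl(z_i^2-(z_i')^2\bigr)\ \ge\ \kappa\sum_{i=1}^d\bigl(|z_i'/z_i|-1\bigr)^2,\qquad\kappa=\tfrac1{16}(\varepsilon/4)^{2d}.
\end{equation}
For rational $\varepsilon$, the vector $z$ can be computed to within $2^{-b}$ in time polynomial in $d$, $b$, and the length of $\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction of $K$.} The unknowns are a matrix $X$ with zero superdiagonal and scalars $q_i,f_i$ for $1\le i<d$. Put $K=I+X$ and $\pi_{i,j}=q_iq_{i+1}\cdots q_{j-1}$, with $\pi_{i,i}=1$. Consider the equations
\begin{align}
(K^\T K-I)_{ij}&=-\varepsilon&&(i\le j),\label{eqa}\\
K_{i+1,1}&=q_iK_{i,1}&&(i<d),\label{eqb}\\
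(1+f_i)K_{j,i+1}&=(j-i)\pi_{i+1,j}+(1+f_j)\pi_{i,j}\pi_{i+1,j+1}K_{i,j+1}&&(i<j).\label{eqc}
\end{align}
The last term of \eqref{eqc} is omitted when $j=d$. There are $d^2+d-1$ equations and equally many unknowns. For $\varepsilon=0$ the origin is a solution.

The linear parts of the equations at the origin are
\begin{align*}
\eqref{eqa}:\quad&X_{ij}+X_{ji}=-\varepsilon\quad(i\le j);\\
\eqref{eqb}:\quad&X_{21}=q_1,\qquad X_{j1}=0\quad(j\ge3);\\
\eqref{eqc}:\quad&f_i+X_{i+1,i+1}=0,\qquad X_{i+2,i+1}=2q_{i+1},\qquad X_{j,i+1}=0\quad(j\ge i+3).
\end{align*}
The last two lines force the entries of $X$ below the subdiagonal to vanish. Since the superdiagonal is zero, the first line then determines all of $X$. In particular $X_{i+1,i}=-\varepsilon$. The remaining equations determine the $f_i$ and give
\begin{equation}\label{ratios}
q_1=-\varepsilon,\qquad q_2=\dots=q_{d-1}=-\varepsilon/2.
\end{equation}
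So the linearized system has a unique solution, and its coefficient matrix is invertible.

Write \eqref{eqa}--\eqref{eqc} as $\mathcal J\xi+\Psi(\xi)=\varepsilon\xi_0$, where $\xi$ collects the unknowns, $\mathcal J$ is the coefficient matrix just considered, and $\xi_0$ has entries $0$ and $-1$. The entries of $\mathcal J$ are bounded integers, so $\mathcal J^{-1}=O(1)$ by Cramer's rule. The map $\Psi$ has polynomially many monomials, with degrees between $2$ and $2d$ and integer coefficients of modulus at most $d$. Hence $\Psi(\xi)=O(|\xi|^2)$ and $\Psi'(\xi)=O(|\xi|)$ for $|\xi|\le1$.

For sufficiently small $\varepsilon$, the map $\xi\mapsto\mathcal J^{-1}(\varepsilon\xi_0-\Psi(\xi))$ therefore sends the ball $|\xi|\le2\varepsilon|\mathcal J^{-1}\xi_0|$ into itself and contracts it by a factor $1/2$. Its fixed point solves \eqref{eqa}--\eqref{eqc} and equals $\varepsilon\mathcal J^{-1}\xi_0+O(\varepsilon^2)$. Iteration with rounding computes it in the stated time.

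By \eqref{eqa}, $K^\T K=\Gamma$, so $K\in\mathcal K$. By \eqref{ratios}, $\varepsilon/4\le|q_i|\le2\varepsilon$. Since $z_1=1+O(\varepsilon)$ and $z_j=\pi_{i,j}z_i$ for $i\le j$, the lower bound on $|z_i|$ follows.

\emph{Step 2: a positive definite certificate.} Define a matrix $L$ by its columns,
\begin{equation}\label{cert}
Le_i=g_iz_i\,z-(1+f_i)z_iz_{i+1}\,Ke_{i+1},
\end{equation}
omitting the last term for $i=d$. Then $L_{ii}=g_iz_i^2$, because $K_{i,i+1}=0$. For $i<j$,
$$L_{ji}-L_{ij}=(j-i)z_iz_j-(1+f_i)z_iz_{i+1}K_{j,i+1}+(1+f_j)z_jz_{j+1}K_{i,j+1}.$$
This vanishes, as we see by multiplying \eqref{eqc} by $z_iz_{i+1}$. So $L$ is symmetric. Again for $i<j$,
$$L_{ij}=z_iz_j\bigl(g_j-(1+f_j)\pi_{i,j+1}K_{i,j+1}\bigr)=z_iz_j\bigl(\min\{g_i,g_j\}+O(\varepsilon)\bigr).$$
In both displays the terms with index $d+1$ are omitted. The matrix with entries $\min\{g_i,g_j\}$ is $T_d^\T T_d$. Since $T_d^{-1}$ is bidiagonal with entries $\pm1$, we have $T_d^\T T_d\succeq I/4$. For sufficiently small $\varepsilon$ we conclude that
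$$L\succeq\tfrac18\diag(z_i^2)\succeq2\kappa I.$$

\emph{Step 3: the inequality.} Let $K'\in\mathcal K$ and $U=K'K^{-1}$. Then $U^\T U\preceq I$. Let $u_i^\T$ be the $i$th row of $U$, and put $t_i=z_i'/z_i$. We have $u_i^\T z=z_i'$ and $u_i^\T Ke_{i+1}=K'_{i,i+1}=0$. So \eqref{cert} gives $u_i^\T Le_i=t_iL_{ii}$, and therefore
$$(u_i-t_ie_i)^\T L(u_i-t_ie_i)=u_i^\T Lu_i-g_i(z_i')^2.$$
Summing over $i$ yields
\begin{align*}
\sum_ig_i\bigl(z_i^2-(z_i')^2\bigr)&=\tr\bigl(L(I-U^\T U)\bigr)+\sum_i(u_i-t_ie_i)^\T L(u_i-t_ie_i)\\
&\ge2\kappa\sum_i\bigl(1-|u_i|^2+|u_i-t_ie_i|^2\bigr).
\end{align*}
Finally, $|u_i|\le1$ implies $\bigl||t_i|-1\bigr|\le(1-|u_i|)+|u_i-t_ie_i|$ and $(1-|u_i|)^2\le1-|u_i|^2$. These give \eqref{growth}.
\end{proof}

The signs left free by Lemma~\ref{rigid} can encode a partition.

\begin{lemma}\label{normgap}
One can construct in polynomial time rationals $\theta,\theta_0,\gamma\in(0,1)$ and a matrix $F\in\Q^{d\times d}$ such that $\theta_0^2+d\theta^2=1$, $d\theta^2\le1/2$, and the following holds for $\varepsilon=\theta^2$. If $c$ is solvable, then $|FK'e_1|=1$ for some $K'\in\mathcal K$. If not, then $|FK'e_1|\le1-\gamma$ for all $K'\in\mathcal K$.
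\end{lemma}

\begin{proof}
Take $\theta=2a/(1+da^2)$ and $\theta_0=(1-da^2)/(1+da^2)$ with a sufficiently small rational $a>0$. Let $K,z,\kappa$ be given by Lemma~\ref{rigid}. Put
$$h=\sum_ig_iz_i^2,\qquad\tilde c_i=\frac{c_i}{z_i\sqrt{g_i}},\qquad\beta=|\tilde c|^{-2},\qquad F_0=h^{-1/2}(I-\beta\tilde c\tilde c^\T)\diag(\sqrt{g_i}).$$
For $K'\in\mathcal K$, with $z'=K'e_1$ and $t_i=z_i'/z_i$, we have
$$h\,|F_0z'|^2=\sum_ig_i(z_i')^2-\beta(c^\T t)^2.$$
If $c^\T\sigma=0$, the choice $K'=\diag(\sigma)K$ gives $|F_0z'|=1$.

Suppose $c$ is not solvable, and choose signs $\sigma_i$ with $\sigma_it_i\ge0$. Then $1\le|c^\T\sigma|\le|c^\T t|+|c|\,|t-\sigma|$. By \eqref{growth} and the Cauchy--Schwarz inequality,
$$h(1-|F_0z'|^2)\ge\kappa|t-\sigma|^2+\beta(c^\T t)^2\ge\frac{\min\{\kappa,\beta\}}{1+|c|^2}.$$
Now that $\varepsilon$ is fixed, $h$, $1/\kappa$, and $1/\beta$ are $O(1)$. So $|F_0z'|\le1-4\gamma$ for a sufficiently small $\gamma$.

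By Lemma~\ref{rigid} we can compute a rational $F$ with $\|F-(1+\gamma)F_0\|_2\le\gamma$. Since $|z'|\le1$, we get $|Fz'|\le1-\gamma$ in the unsolvable case. In the solvable case we get $|Fz'|\ge1$, and scaling $K'$ down gives equality.
\end{proof}

It remains to turn $|FK'e_1|$ into an eigenvalue. We use a complex matrix of rank one to force $\Delta u\approx e_a$ for a fixed real vector $u$. A small second term then shifts the dominant eigenvalue by an amount proportional to $|FK'e_1|$.

\begin{proposition}\label{codiag2}
The family of all row and column permutations of submatrices of the matrices $I_N^c$ is spectrally hard for $\F=\R$ in the $2$-norm.
\end{proposition}

\begin{proof}
Label the rows $a,b,1,\dots,d$ and the columns $0,1,\dots,d,1',\dots,d'$. Let $P$ have zeros exactly at $(b,1)$ and at $(i,i+1)$ for $1\le i<d$. No two zeros share a row or a column, so $P$ is a permuted submatrix of $I_{2d+3}^c$. Put $R=1$.

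Take $\theta,\theta_0,\gamma,F$ from Lemma~\ref{normgap}. In the space indexed by the columns, define
$$u=\theta_0e_0+\theta(e_1+\dots+e_d),\qquad p=e_1-\theta u.$$
Then $|u|=1$ and $u^\T p=0$. Let $\hat F$ be the $l\times k$ matrix that maps the coordinates $1,\dots,d$ to the coordinates $1',\dots,d'$ by $F$ and is zero elsewhere. Thus $\hat Fe_a=\hat Fe_b=0$ and $u^\T\hat F=0$. For small $\tau>0$ put
$$v=u+\bj p,\qquad w=e_a+(\theta-\bj)e_b,\qquad\tau'=\frac{\tau}{1+\bj\theta},\qquad M_\tau=vw^\T+\tau'\hat F.$$

\emph{Solvable case.} Take $K'\in\mathcal K$ with $z'=K'e_1$ and $|Fz'|=1$. With the rows grouped as $a$, $b$, $\{1,\dots,d\}$ and the columns as $0$, $\{1,\dots,d\}$, $\{1',\dots,d'\}$, set
$$\Delta=\begin{bmatrix}\theta_0&\theta\one^\T&0\\0&0&(Fz')^\T\\-(\theta/\theta_0)K'\one&K'&0\end{bmatrix}\in\mathcal S_\R(P).$$
Since $I+(\theta/\theta_0)^2\one\one^\T=\Gamma^{-1}$, we have $\Delta\Delta^\T=\diag\bigl(1,1,K'\Gamma^{-1}(K')^\T\bigr)\preceq I$. So $\Delta\in\mathcal B$.

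Regard $z'$ as a vector indexed by the rows, with zeros at $a$ and $b$. Then $\Delta u=e_a$, $\Delta p=z'$, and $\Delta\hat Fz'=e_b$. The vector $y=e_a+\bj z'$ therefore satisfies
$$\Delta M_\tau y=y+\bj\tau'e_b,\qquad\Delta M_\tau e_b=(\theta-\bj)y.$$
Since $\bj\tau'(\theta-\bj)=\tau$, the roots of $\lambda(\lambda-1)=\tau$ are eigenvalues of $\Delta M_\tau$. The larger root is real and at least $1+\tau-\tau^2$.

\emph{Unsolvable case.} Let $\Delta\in\mathcal B$, and let $\lambda$ be an eigenvalue of $\Delta M_\tau$ with $\re\lambda\ge1$. For sufficiently small $\tau$ the matrix $\lambda I-\tau'\Delta\hat F$ is invertible, and so $w^\T(\lambda I-\tau'\Delta\hat F)^{-1}\Delta v=1$. Expanding the inverse gives
\begin{equation}\label{expand}
\lambda=w^\T\Delta v+\frac{\tau'}{\lambda}\,w^\T\Delta\hat F\Delta v+O(\tau^2).
\end{equation}
The zero at $(b,1)$ gives $e_b^\T\Delta p=-\theta e_b^\T\Delta u$. Hence
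\begin{equation}\label{lead}
w^\T\Delta v=e_a^\T\Delta u+\bj\bigl(e_a^\T\Delta p-(1+\theta^2)e_b^\T\Delta u\bigr).
\end{equation}
Because $\Delta$ is real, the real part of \eqref{lead} is $e_a^\T\Delta u\le1$. This is the step that has no analogue for complex $\Delta$.

By \eqref{expand}, $e_a^\T\Delta u\ge1-O(\tau)$. As $\|\Delta\|_2\le1$, it follows that
$$\Delta u=e_a+O(\sqrt\tau),\qquad\Delta^\T e_a=u+O(\sqrt\tau).$$
Substituting into \eqref{lead} and \eqref{expand} gives $\lambda=1+O(\sqrt\tau)$. Using $\hat Fe_a=0$ and $u^\T\hat F=0$, we also get
$$w^\T\Delta\hat F\Delta v=(1+\bj\theta)\,e_b^\T\Delta\hat F\Delta p+O(\sqrt\tau).$$
Taking real parts in \eqref{expand}, we obtain
\begin{equation}\label{upper}
\re\lambda\le1+\tau|\hat F\Delta p|+O(\tau^{3/2}).
\end{equation}

Let $K''$ be the submatrix of $\Delta(I-uu^\T)$ in the rows and columns $1,\dots,d$. Then $(K'')^\T K''\preceq\Gamma$ and $|\hat F\Delta p|=|FK''e_1|$. The superdiagonal entries of $K''$ are $-\theta(\Delta u)_i=O(\sqrt\tau)$. Set them to zero. Since $\Gamma\succeq I/2$, rescaling the result by a factor $1-O(\sqrt\tau)$ gives a matrix $K'\in\mathcal K$ with $K'=K''+O(\sqrt\tau)$. Lemma~\ref{normgap} now yields $|\hat F\Delta p|\le1-\gamma+O(\sqrt\tau)$. By \eqref{upper}, for sufficiently small $\tau\le\gamma/4$, every eigenvalue of $\Delta M_\tau$ has real part at most $1+\tau(1-\gamma/2)$.

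Properties (Y) and (N) thus hold with $M=M_\tau/(1+\tau-\tau^2)$ and $\eta=\gamma\tau/8$.
\end{proof}

\begin{proof}[Proof of the hardness statements in Theorems~\ref{main} and \ref{maincomplex}]
Suppose the rank is unbounded on $\mathcal P$. Then the number of distinct columns is unbounded. By Lemma~\ref{ramsey} and heredity, $\mathcal P$ contains all $I_N$, or all $T_N$, or all $I_N^c$. Propositions~\ref{diag}, \ref{codiagF}, and \ref{codiag2} show that $\mathcal P$ is spectrally hard in both real norms and in the complex F-norm.

Suppose the triangle number is unbounded. In a large lower triangular submatrix with unit diagonal, color each pair $i>j$ by the entry in position $(i,j)$. Ramsey's theorem gives a principal submatrix $I_N$ or $T_N$. So $\mathcal P$ contains all $I_N$ or all $T_N$, and it is spectrally hard in the complex $2$-norm by Proposition~\ref{diag}.

In each case Lemma~\ref{realize} completes the proof.
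\end{proof}

\begin{remark}
The diagonal family alone gives the NP-hardness of the F-norm RSSR, which was left open in \cite{zxz}. For $\F=\R$ the matrix $M$ in Proposition~\ref{diag} is real. That proposition therefore also shows that the real structured singular value with nonrepeated scalars and an $\ell_2$ bound is NP-hard, a case not covered by \cite{fd}.
\end{remark}

\section{Unified polynomial-time methods}\label{alg}

We use one standard fact from real algebraic geometry \cite[Chapters 11 and 14]{bprbook}. If the total number of variables is fixed, quantifiers can be eliminated in polynomial time, in the bit model, from first-order formulas over $\R$ whose polynomials have rational coefficients and are given in dense form. Call a formula \emph{small} if it can be constructed in polynomial time and its number of variables is bounded independently of the instance.

It suffices to express the condition $r_\star\le\rho$, for $\rho\ge0$, by a small formula with free variable $\rho$. Elimination then describes the set $[r_\star,\infty)$, which may be empty, by univariate polynomials. Root isolation gives $r_\star$ exactly.

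\subsection{Quadratic inequalities with few active constraints}

Consider the following system in a unit vector $v\in\R^N$:
\begin{equation}\label{quad}
v^\T Q_j(p)\,v\ge0,\qquad j=1,\dots,h.
\end{equation}
The $Q_j(p)$ are real symmetric matrices whose entries are rational polynomials, given in dense form, in a fixed number of real parameters $p$.

Call \eqref{quad} \emph{$s$-simple at $p$} if there are arbitrarily small vectors $b\ge0$ with this property: at every unit vector satisfying all the relaxed inequalities $v^\T Q_j(p)v+b_j\ge0$, at most $s$ of them hold with equality. Every system with $h\le s$ is $s$-simple.

The next lemma follows the critical point method of \cite{barv,gp}, with a diagonal deformation as in \cite{gp}. Parameters were treated in \cite{bpr}, and the enumeration of small active sets is in the spirit of \cite{bm}. We include a proof because we need these features together, in the bit model.

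\begin{lemma}\label{few}
For fixed $s$ there is a small formula $\Phi(p)$ such that, whenever \eqref{quad} is $s$-simple at $p$, the formula $\Phi(p)$ holds if and only if \eqref{quad} has a unit solution.
\end{lemma}

\begin{proof}
Let $D=\diag(1,\dots,N)$. For $\mathcal A\subseteq\{1,\dots,h\}$ with $|\mathcal A|\le s$ and real coefficients $\mu_j,\nu_j$, put
\begin{equation}\label{W}
W=\nu_0I+\nu_{h+1}D^{h+1}+\sum_{j\in\mathcal A}\bigl(\mu_jQ_j(p)+\nu_jD^j\bigr).
\end{equation}
For $J\subseteq\{1,\dots,N\}$ with $|J|\le s+1$, let $\Pi_J$ be the coordinate projector. A \emph{candidate} is a vector $\adj(W^2+\Pi_J)\,y$, for some such $W$ and $J$ and some $y$ supported on $J$.

Let $\Phi(p)$ state that for every $\eta>0$ some unit candidate $v$ satisfies $v^\T Q_j(p)v\ge-\eta$ for all $j$. There are polynomially many pairs $(\mathcal A,J)$, and they can share the boundedly many variables $\mu,\nu,y$. Adjugates of polynomial matrices in a fixed number of variables can be computed in polynomial time. So $\Phi$ is small. If $\Phi(p)$ holds, then \eqref{quad} has a unit solution by compactness.

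Conversely, suppose \eqref{quad} has a unit solution, and fix $\eta>0$. Choose $b$ as in the definition of simplicity, with all $b_j\le\eta/2$. Set $Q_0=Q_{h+1}=0$ and $b_0=b_{h+1}=0$, and put
$$V_j=Q_j+b_jI+\varepsilon D^j,\qquad0\le j\le h+1.$$
For $\varepsilon\ge0$, the set $\mathcal F_\varepsilon$ of unit vectors with $v^\T V_jv\ge0$ for $1\le j\le h$ is compact and nonempty. For all small $\varepsilon>0$ the following two statements hold.

(a) At every point of $\mathcal F_\varepsilon$, at most $s$ constraints are active. Otherwise, passing to a subsequence as $\varepsilon\to0$ gives a point of $\mathcal F_0$ with $s+1$ active constraints.

(b) If $|\mathcal A|\le s$, every nontrivial linear combination of the $V_j$ with $j\in\mathcal A\cup\{0,h+1\}$ has a kernel of dimension at most $s+1$. To see this, consider the set of $t\in\C$ for which some nontrivial complex combination of the corresponding matrices $D^j+t(Q_j+b_jI)$ has a larger kernel. It is Zariski closed, being the projection of a closed subset of the product of $\C$ and a projective space. It does not contain $0$, since by Descartes' rule a nonzero polynomial with at most $s+2$ terms has at most $s+1$ positive roots. So the set is finite, and it does not contain $1/\varepsilon$ for small $\varepsilon$.

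Let $v$ maximize $v^\T V_{h+1}v$ on $\mathcal F_\varepsilon$, and let $\mathcal A$ be its active set. The gradients of the objective, the active constraints, and $|v|^2$ are linearly dependent at $v$. By (a) and (b), $Wv=0$ for a matrix $W$ of the form \eqref{W} with $\dim\ker W\le s+1$. Choose $J$ with $|J|=\dim\ker W$ such that $\Pi_J$ is injective on $\ker W$. Then $W^2+\Pi_J$ is positive definite and $(W^2+\Pi_J)v=\Pi_Jv$. Hence $v$ is a candidate. For small $\varepsilon$ it satisfies $v^\T Q_jv\ge-\eta/2-\varepsilon N^h\ge-\eta$.
\end{proof}

\subsection{Patterns of bounded rank}

The PBH test treats the three radii at once. Let $\Omega=\C$ for $r_{con}$, and let $\Omega$ be the closed right half-plane for $r_{stz}$ and $r_{stb}$. For $r_{stb}$ delete $B$ and $H_B$. Then $r_\star\le\rho$ if and only if there are $\lambda\in\Omega$, $q\in\C^n\setminus\{0\}$, and $x\in\C^l$ such that $[A-\lambda I,B]^\T q+H^\T x=0$ and, with $y=E^\T q$,
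\begin{equation}\label{interp}
\Delta^\T y=x\quad\text{for some }\Delta\in\mathcal S_\F(P)\text{ with }\|\Delta\|\le\rho.
\end{equation}
Let $v$ collect the real and imaginary parts of $q$ and $x$. By homogeneity we may take $|v|=1$. The conditions other than \eqref{interp} say that, for some $\gamma>0$,
\begin{equation}\label{pbh}
-\bigl|[A-\lambda I,B]^\T q+H^\T x\bigr|^2\ge0,\qquad|q|^2-\gamma|v|^2\ge0.
\end{equation}
These are two inequalities of the form \eqref{quad}, with parameters $\re\lambda$, $\im\lambda$, and $\gamma$. It remains to express \eqref{interp}. For this we apply, block by block, the familiar fact that a full real block can be compressed to rank two \cite{qiu}.

\begin{proof}[Proof of Theorem~\ref{main}(i) and its complex F-norm counterpart]
A $0/1$ matrix has at most $2^{\rank P}$ distinct rows, because a row is determined by its entries in a basis of columns. The same bound holds for columns. Group equal rows and equal columns. This divides $P$ into a bounded number of blocks, each consisting entirely of ones or entirely of zeros. Let $\hat P$ be obtained by keeping two members of every group, or one if the group is a singleton.

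For $\F=\R$ put $Y=[\re y,\im y]$ and $X=[\re x,\im x]$. For $\F=\C$ put $Y=y$ and $X=x$. In both cases the equation in \eqref{interp} reads $\Delta^\T Y=X$. Split $Y$ and $X$ into blocks $Y_\alpha$ and $X_\beta$ according to the groups.

We claim that \eqref{interp} holds if and only if there are $\hat\Delta\in\mathcal S_\F(\hat P)$ and matrices $\hat Y,\hat X$ over $\F$, split in the same way, such that
\begin{gather}
\|\hat\Delta\|\le\rho,\qquad\hat\Delta^\T\hat Y=\hat X,\label{smallpart}\\
Y_\alpha^*Y_\alpha=\hat Y_\alpha^*\hat Y_\alpha,\qquad X_\beta^*X_\beta=\hat X_\beta^*\hat X_\beta\qquad\text{for all }\alpha,\beta.\label{gram}
\end{gather}
Given $\Delta$, choose matrices $U_\alpha,V_\beta$ over $\F$ with orthonormal columns, one for each kept member of the group, whose ranges contain those of $Y_\alpha,X_\beta$. Put $U=\diag(U_\alpha)$ and $V=\diag(V_\beta)$. Then $\hat Y=U^*Y$, $\hat X=V^*X$, and $\hat\Delta^\T=V^*\Delta^\T U$ satisfy \eqref{smallpart} and \eqref{gram}. Conversely, \eqref{gram} implies $Y=U\hat Y$ and $X=V\hat X$ for some block diagonal $U,V$ with orthonormal columns. Then $\Delta^\T=V\hat\Delta^\T U^*$ satisfies \eqref{interp}. Both passages preserve zero blocks and increase neither norm. This proves the claim.

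The matrices $\hat\Delta,\hat X,\hat Y$ have boundedly many entries. Treat $\hat X,\hat Y$ as further parameters. On the unit sphere, each real scalar equation in \eqref{gram} is a pair of inequalities of the form \eqref{quad}. So \eqref{pbh} and \eqref{gram} form a system with a bounded number of inequalities, to which Lemma~\ref{few} applies. Add the conditions \eqref{smallpart}, $\lambda\in\Omega$, and $\gamma>0$, and quantify existentially over $\lambda,\gamma,\hat\Delta,\hat X,\hat Y$. The result is a small formula for $r_\star\le\rho$.
\end{proof}

\subsection{Patterns of bounded triangle number in the complex 2-norm}

For a set $J$ of columns of $P$, let $\mathcal N(J)$ be the set of rows that have a one in some column of $J$. The following is a finite-dimensional form of Hopenwasser's theorem. We give a short proof for completeness.

\begin{lemma}[\cite{hop}]\label{hall}
For $\F=\C$ and the $2$-norm, condition \eqref{interp} holds if and only if
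\begin{equation}\label{halleq}
\rho^2|y_{\mathcal N(J)}|^2-|x_J|^2\ge0\qquad\text{for every set $J$ of columns.}
\end{equation}
\end{lemma}

\begin{proof}
Necessity holds because $(\Delta^\T y)_J$ depends only on $y_{\mathcal N(J)}$. For sufficiency, the supply--demand theorem \cite{gale} gives numbers $f_{ij}\ge0$, supported on $P$, with $\sum_if_{ij}=|x_j|^2$ and $\sum_jf_{ij}\le\rho^2|y_i|^2$. Put $\Delta_{ij}=f_{ij}/(y_i\overline{x_j})$ when $f_{ij}>0$, and $\Delta_{ij}=0$ otherwise. Then $\Delta^\T y=x$. For all vectors $a,b$, the Cauchy--Schwarz inequality gives
$$|a^\T\Delta b|\le\sum_{f_{ij}>0}f_{ij}\,|a_i/y_i|\,|b_j/x_j|\le\rho\,|a|\,|b|.$$
Hence $\|\Delta\|_2\le\rho$.
\end{proof}

\begin{proof}[Proof of the remaining part of Theorem~\ref{maincomplex}]
Let $\tri P\le t$. Delete the zero columns of $P$ and the corresponding rows of $H$, which does not change the radii. Call $J$ \emph{closed} if it contains every column $j$ with $\mathcal N(\{j\})\subseteq\mathcal N(J)$. It suffices to impose \eqref{halleq} for closed sets.

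A closed set $J$ is determined by $\mathcal N(J)$. Let $J'\subseteq J$ be minimal with $\mathcal N(J')=\mathcal N(J)$. Each column of $J'$ has a one in a row where the other columns of $J'$ vanish. This gives an identity submatrix, so $|J'|\le t$. Hence the closed sets number at most $(l+1)^t$ and can be listed in polynomial time.

We show that these inequalities, together with \eqref{pbh}, form a $(2^t+2)$-simple system. Relax the inequality for $J$ by $b_J=\varepsilon(l\,|\mathcal N(J)|-|J|)$, which is nonnegative because $P$ has no zero column. Its left side becomes
$$\varphi(J)=\sum_{i\in\mathcal N(J)}(\rho^2|y_i|^2+\varepsilon l)-\sum_{j\in J}(|x_j|^2+\varepsilon).$$
Suppose $\varphi\ge0$ on closed sets. Enlarging a set that is not closed to the closed set with the same $\mathcal N(J)$ strictly decreases $\varphi$. So $\varphi\ge0$ on all sets, and every zero of $\varphi$ is closed. Since $\varphi$ is submodular, its zeros are closed under unions and intersections. They thus form a distributive lattice.

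Let $J_0\subsetneq\dots\subsetneq J_r$ be a chain of closed sets. For $1\le\alpha\le r$ choose $j_\alpha\in J_\alpha\setminus J_{\alpha-1}$. As $J_{\alpha-1}$ is closed, there is a row $i_\alpha\in\mathcal N(\{j_\alpha\})\setminus\mathcal N(J_{\alpha-1})$. These rows and columns form a triangular submatrix with unit diagonal, so $r\le t$. A distributive lattice of height at most $t$ has at most $2^t$ elements. Counting the two inequalities \eqref{pbh}, at most $2^t+2$ constraints are active.

Lemma~\ref{few} now applies, with parameters $\lambda,\gamma,\rho$. Quantifying over $\lambda\in\Omega$ and $\gamma>0$ gives a small formula for $r_\star\le\rho$.
\end{proof}

\begin{remark}[Limitations]
The degree of the polynomial running time grows with the bound on the rank or the triangle number. The algorithms establish tractability and are not meant to compete numerically with local methods. The reductions start from the partition problem and use exponentially small parameters. They do not establish strong NP-hardness or hardness of approximation within a constant factor.
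\end{remark}

\section{Examples}\label{ex}

Since $\tri P\le\rank P$, every hereditary class belongs to exactly one row of Table~\ref{tab}. The three examples below show that each row occurs.

\begin{table}[ht]
\centering
\small
\caption{Complexity of $r_{con}$, $r_{stz}$, and $r_{stb}$ on a hereditary class of patterns.}\label{tab}
\medskip
\begin{tabular}{l|cc|cc}
\hline
&\multicolumn{2}{c|}{Real $\Delta$}&\multicolumn{2}{c}{Complex $\Delta$}\\
Class&$2$-norm&F-norm&$2$-norm&F-norm\\
\hline
$\rank$ bounded&polynomial&polynomial&polynomial&polynomial\\
$\rank$ unbounded, $\tri$ bounded&NP-hard&NP-hard&polynomial&NP-hard\\
$\tri$ unbounded&NP-hard&NP-hard&NP-hard&NP-hard\\
\hline
\end{tabular}
\end{table}

\begin{example}[Few groups or few hubs]
Fix $s$. Suppose the nodes of a network are divided into $s$ groups, and whether an entry of $A$ is uncertain depends only on the groups of its row and column. The pattern then has rank at most $s$. If instead every uncertain link is incident to one of $s$ hub nodes, the rank is at most $2s$. In both cases all the radii are computable in polynomial time, for networks of any size.
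\end{example}

\begin{example}[Few fixed entries per row]
Fix $s\ge1$ and take the patterns with at most $s$ zeros in each row. Their triangle numbers are at most $s+1$, and they include every $I_N^c$. The complex $2$-norm radii are therefore computable in polynomial time, while the other three versions are NP-hard. For real perturbations, allowing one fixed entry in each row of a full block is already enough to make the problem hard.
\end{example}

\begin{example}[Few uncertain entries per row and column]
Consider a hereditary class with at most $s$ ones in each row and column, for fixed $s$, but with no bound on the total number of ones. A pattern in this class with at least $2s^2N$ ones contains $I_N$, by greedy selection. So all versions are NP-hard.
\end{example}

\section{Conclusions}\label{concl}

Unless $\mathrm{P}=\mathrm{NP}$, the real controllability, stabilizability, and stability radii on a hereditary class of sparsity patterns are computable in polynomial time exactly when the patterns have bounded rank. The criterion is the same for the $2$-norm and the F-norm. This agreement is special to real perturbations, since over the complex field the $2$-norm is governed by the triangle number.

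Three questions are not addressed here. The first is whether the exponent of the running time can be made independent of the rank. The second is which of the hard classes admit approximation schemes, the zero-diagonal patterns being the natural candidates. The third is whether a comparable classification holds for affine structures in which parameters are repeated.

\end{document}
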